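# On the Value of Storing the Third Derivative in Unconstrained Minimization of Convex Quartics

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the full tensor of third derivatives lets a method minimize a convex function with fewer evaluations than any method based on Hessians. For convex polynomials of degree four in $n$ variables, normalized on the unit ball, the answer is yes. A randomized method reaches accuracy $\varepsilon$ with $O(n^{4/25})$ evaluations of the third derivative and $n^{4/25}\log^{O(1)}(n/\varepsilon)$ evaluations of the function, gradient and Hessian. No assumption on conditioning is needed. For large $n$, every randomized method without third derivatives needs at least $\lfloor n^{1/6}/\log^2 n\rfloor$ evaluations to reach accuracy $n^{-6}$, even when the Hessian is known to be block tridiagonal. Up to a constant factor, this lower bound also holds for methods that use the tensor only through tensor–vector products, such as the Halley class. Only evaluations are counted, and arithmetic is exact.

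*Keywords:* Halley's method, third derivatives, convex polynomials, oracle complexity

*MSC:* 65K05, 90C25, 90C60

## 1. Introduction

We study the unconstrained problem

$$\min_{x\in\mathbb R^n} f(x),\qquad f\in\mathcal Q_n. \tag{1}$$

Here $\mathcal Q_n$ is the set of convex polynomials of degree at most four that have a minimizer in the Euclidean unit ball and satisfy $|f|\le1$ on that ball. Every convex quartic with a minimizer can be scaled into this class. A point $x$ is an *$\varepsilon$-minimizer* if $f(x)\le\min f+\varepsilon$.

A *second order evaluation* returns $f(x)$, $\nabla f(x)$ and $\nabla^2f(x)$ at a chosen point. A *tensor evaluation* returns $T=\nabla^3f(x)$. Methods may be randomized and work in exact real arithmetic. We count evaluations and nothing else.

Gundersen and Steihaug [1] develop data structures that hold the whole tensor $T$ of a diagonally structured problem, and they use them in an inexact Super Halley method. Like the other members of the Halley class, that method needs $T$ only for one matrix $(sT)_{ij}=\sum_kT_{ijk}s_k$ per iteration. For a quartic,

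$$(sT)=\tfrac12\big(\nabla^2f(x+s)-\nabla^2f(x-s)\big), \tag{2}$$

so the iteration can be run without third derivatives. Nesterov [2] uses finite differences in a similar way to obtain the rate of a third order method from second order information. This raises the question whether a stored tensor can ever save more than a constant factor in the number of evaluations needed for (1).

The lower bounds for higher order methods in [3, 4, 5] are stated in terms of smoothness constants and accuracy. We are interested in the dependence on $n$ at high accuracy. Cutting plane methods solve (1) with $O(n\log(n/\varepsilon))$ evaluations [6], and Slot, Steurer and Wiedmer [7] prove that convex polynomials can be minimized in polynomial time. Bullins [8] needs about $m^{1/5}$ linear systems when the quartic part is given as a sum of $m$ fourth powers. Jambulapati, Liu and Sidford [9] reduce this to $n^{1/5}$ for $\ell_4$ regression. Both results use the explicit sum of powers.

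We prove two bounds for the whole class $\mathcal Q_n$.

- With tensor evaluations, $n^{4/25}\log^{O(1)}(n/\varepsilon)$ evaluations suffice to find an $\varepsilon$-minimizer with high probability (Theorem 4.2).
- Without them, $\lfloor n^{1/6}/\log^2n\rfloor$ evaluations are necessary for $\varepsilon=n^{-6}$ and large $n$ (Theorem 5.1).

Since $4/25<1/6$, the third derivative saves a power of $n$. By (2), the saving cannot be obtained from a bounded number of products $(sT)$ per iteration. We do not claim that either exponent is optimal, or that arithmetic work is saved.

The main step is Theorem 3.1. It shows that, in suitable coordinates, $N$ tensors taken at random points reveal every direction in which the quartic part is well above $N^{-5/4}$. The lower bound shows that directions of strength nearly $N^{-1}$ can stay hidden from $N$ Hessians.

Several ingredients come from earlier work. The preconditioner in Section 2 is a variant of the Lewis ellipsoid [10], which is used for structured quartics in [9, 11]. Section 3 uses a lifting to tensor powers of the kind introduced for tensor PCA in [12, 13]. The iteration in Section 4 combines width reduction [14] with iterative refinement [15]. The example in Section 5 is a chain function, as in [3], whose directions are hidden in Gaussian noise, as in [16].

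## 2. Convex Quartics and a Preconditioner

Throughout, $n$ is large and $C,c$ denote positive absolute constants. We write $a\lesssim b$ for $a\le C(\log n)^Cb$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms. The letters $g,g',g_1,\dots,g_N$ denote independent standard Gaussian vectors.

Let $Q(x)=Q[x,x,x,x]$ be the quartic part of $f$, where $Q$ also denotes the symmetric tensor. Thus $Q[x]$ is a tensor of order three, $Q[x,y]$ is a matrix and $Q[x,y,z]$ is a vector. Put

$$A_x=Q[x,x],\qquad \nu(x)=\|A_x\|^{1/2},\qquad \|x\|_Q=Q(x)^{1/4}.$$

The form $Q(x)=\lim_{t\to\infty}f(tx)/t^4$ is convex. Hence $A_x\succeq0$, and both $\|\cdot\|_Q$ and $\nu(x)=\max_{\|v\|=1}(x^TA_vx)^{1/2}$ are seminorms. These quantities are available from

$$24A_x=\nabla^2f(x)+\nabla^2f(-x)-2\nabla^2f(0),\qquad 24\,Q[x]=\nabla^3f(x)-\nabla^3f(0).$$

**Lemma 2.1.** *Let $f$ be a convex polynomial of degree at most four, and put $D=\frac12h^T\nabla^2f(x)h+Q(h)$. Then*

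$$D/6\le f(x+h)-f(x)-\nabla f(x)^Th\le 2D. \tag{3}$$

*If $x+h$ minimizes $f$, then $D\le18(f(x)-\min f)$. Moreover, for all $x,y$,*

$$y^TA_yx\le\|y\|_Q^3\|x\|_Q,\qquad x^TA_yx\le3\|y\|_Q^2\|x\|_Q^2. \tag{4}$$

**Proof.** Write $p(t)=f(x+th)-f(x)-t\nabla f(x)^Th=\alpha t^2+\beta t^3+\gamma t^4$, so that $D=\alpha+\gamma$. Since $p''\ge0$, we have $3\beta^2\le8\alpha\gamma$. Thus $|\beta|\le\sqrt{2/3}\,D$, which gives (3).

If $x+h$ is a minimizer, then $f(x)-\min f=p'(1)-p(1)=\alpha+2\beta+3\gamma$. This is at least $(1-\sqrt{8/9})(\alpha+3\gamma)\ge D/18$.

The first inequality in (4) is the subgradient inequality for $\|\cdot\|_Q$. The second follows by homogeneity from $12x^TA_yx\le Q(x+y)+Q(x-y)\le2(\|x\|_Q+\|y\|_Q)^4$. ∎

### 2.1. Probabilistic tools

We use Gaussian concentration and the following four standard facts.

**(G1)** [17] If $X$ is a symmetric $D\times D$ matrix that is linear in $g$, then $(\mathbb E\|X\|^p)^{1/p}\le C\sqrt{p+\log D}\,\|\mathbb EX^2\|^{1/2}$ for $p\ge1$. By symmetrization, the mean $\bar Y$ of $m$ independent copies of a symmetric random $n\times n$ matrix $Y$ satisfies
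$$(\mathbb E\|\bar Y-\mathbb EY\|^p)^{1/p}\le C\sqrt{p/m}\,(\mathbb E\|Y\|^p)^{1/p}\qquad(p\ge\log n).$$

**(G2)** (Dual Sudakov inequality [18].) For a seminorm $\nu$ and $k\ge1$, every subset of the unit ball contains a net of at most $e^k$ points with $\nu$-radius $C\,\mathbb E\nu(g)/\sqrt k$.

**(G3)** [19] For a bounded set $\mathcal V\subset\mathbb R^n$, let $w(\mathcal V)=\mathbb E\sup_{v\in\mathcal V}|g^Tv|$. With probability at least $1-n^{-3}$, all $v\in\mathcal V$ satisfy
$$\|v\|\le\Big(\frac1N\sum_j(g_j^Tv)^2\Big)^{1/2}+C\sqrt{\frac{\log n}N}\,w(\mathcal V).$$

**(G4)** [20] For a linear map $B\ne0$, the probability that $\frac1N\sum_j\|Bg_j\|^2\le\frac12\|B\|_F^2$ is at most $\exp(-N\|B\|_F^2/(16\|B\|^2))$.

### 2.2. Normalized forms

We call a convex quartic form $Q$ *normalized* if $\mathbb EA_g\preceq I$. Equivalently, $\operatorname{tr}A_x\le\|x\|^2$ for all $x$. In particular, $\nu(x)\le\|x\|$.

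**Lemma 2.2.** *Let $Q$ be normalized. Then*

$$\|Q[x,y]\|\le\nu(x)\nu(y),\qquad \|Q[x,y]\|_F\le\|x\|\nu(y),\qquad\|Q[x,y]\|_*\le\|x\|\|y\|, \tag{5}$$

$$\operatorname{tr}\big(Q[x,y]^4\big)\le27\,Q(x)\,\nu(y)^4, \tag{6}$$

$$(\mathbb E\|A_g\|^p)^{1/p}\le Cp\qquad(p\ge\log n). \tag{7}$$

**Proof.** Let $\lambda_i$ be the eigenvalues of $Q[x,y]$, with orthonormal eigenvectors $v_i$. Since $\lambda_i=x^TA_{v_i}y$ and $A_{v_i}\succeq0$,
$$\lambda_i^2\le(v_i^TA_xv_i)(v_i^TA_yv_i).$$
This gives (5), and also $\sum_i\lambda_i^4\le\|A_x\|_F^2\,\nu(y)^4$.

For (6) it remains to bound $\|A_x\|_F$. Let $\Phi$ be the linear map on symmetric matrices with $\Phi(xx^T)=A_x$. It preserves positive semidefiniteness and $\Phi(I)\preceq I$, so it does not increase the spectral norm. It is self-adjoint, so it does not increase the Frobenius norm either. Take $B=A_x$ and $z\sim\mathcal N(0,B)$. Then $\mathbb EQ(z)=3\langle B,\Phi(B)\rangle\le3\|B\|_F^2$, and (4) gives
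$$\|B\|_F^2=\mathbb E\,z^TA_xz\le3\big(3Q(x)\|B\|_F^2\big)^{1/2}.$$
Hence $\|A_x\|_F^2\le27Q(x)$.

Let $m$ be the left side of (7). The matrix $A_g-A_{g'}=Q[g+g',g-g']$ has the distribution of $2Q[g,g']$. By Jensen's inequality, $m\le1+2(\mathbb E\|Q[g,g']\|^p)^{1/p}$. For fixed $g$, (5) gives
$$\|\mathbb E_{g'}Q[g,g']^2\|=\max_{\|u\|=1}\|Q[u,g]\|_F^2\le\|A_g\|.$$
So (G1) yields $m\le1+C\sqrt{pm}$, which proves (7). ∎

**Lemma 2.3.** *Let $0<\varepsilon<1$ and suppose $\frac\varepsilon2\|x\|^4\le Q(x)\le9\|x\|^4$. With probability at least $1-1/n$, we can use $O(\log^4(n/\varepsilon))$ second order evaluations to find linear coordinates in which $Q$ is normalized and*

$$\|x\|^4\le Cn\,Q(x)\quad\text{for all }x. \tag{8}$$

**Proof.** For $P\succ0$, let $M(P)=\mathbb EA_z$ with $z\sim\mathcal N(0,P^{-1})$. This matrix is linear and monotone in $P^{-1}$. Start from $P_0=C\sqrt n\,I$, for which $M(P_0)\preceq4P_0$, and set
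$$P_{j+1}=\tfrac12(P_j+\widehat M_j).$$
Here $\widehat M_j$ is a sample mean for $M(P_j)$, formed from $Cp^3$ fresh samples with $p=C\log(n/\varepsilon)$.

Suppose $M(P_j)\preceq4P_j$. Then $Q/4$ is normalized in coordinates where $P_j=I$. By (7), (G1) and Markov's inequality, with probability at least $1-e^{-p}$,
$$-\tfrac12P_j\preceq\widehat M_j-M(P_j)\preceq\tfrac12P_j.$$
Since $P_{j+1}\succeq P_j/2$, we get $M(P_{j+1})\preceq2M(P_j)\preceq2\widehat M_j+P_j\preceq4P_{j+1}$. So the hypothesis is preserved.

Also $\mathbb EQ(z)=3\operatorname{tr}(M(P_j)P_j^{-1})\le12n$. By (4), $x^TM(P_j)x\le C\sqrt{nQ(x)}$, and therefore
$$x^TP_{j+1}x\le\tfrac34x^TP_jx+C\sqrt{nQ(x)}.$$
After $J=O(\log(n/\varepsilon))$ steps, $x^TP_Jx\le C\sqrt{nQ(x)}$ for all $x$. Choose coordinates in which $2P_J=I$. ∎

## 3. What the Stored Tensors Reveal

We store the $N$ tensors $Q[g_1],\dots,Q[g_N]$. This costs $N+1$ tensor evaluations. From then on the seminorm

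$$\zeta(d)=\Big(\frac1N\sum_{j=1}^N\|Q[g_j,d]\|^2\Big)^{1/2}$$

can be computed for any $d$ without further evaluations. The steps of the method will depend on the stored tensors, so we need an estimate that holds for all $d$ at once.

**Theorem 3.1.** *Let $Q$ be a normalized convex quartic form and let $N\le\sqrt n$. With probability at least $1-1/n$, we have $\max_j\nu(g_j)^2\le C\log n$ and*

$$\|A_d\|\lesssim\zeta(d)+N^{-5/4}\qquad\text{for all unit vectors }d. \tag{9}$$

**Proof.** By (7), $\mathbb E\nu(g)^2\le C\log n$, and the first claim holds with probability at least $1-n^{-2}$. On this event (5) gives

$$\zeta(x)\le C\sqrt{\log n}\;\nu(x). \tag{10}$$

Put $k=\lfloor N/(\log n)^{C_*}\rfloor$, where $C_*$ is a large constant. We may assume $k\ge1$, since otherwise (9) follows from $\|A_d\|\le1$.

Let $e_1,\dots,e_n$ be the standard basis. Define $\Sigma_d\succeq0$ by $(\Sigma_d)_{il}=\langle Q[d,e_i],Q[d,e_l]\rangle$, with eigenvalues $t_1(d)^2\ge t_2(d)^2\ge\cdots$. Also define
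$$b(d)=\max_{\|u\|=\|v\|=1}\|Q[u,v,d]\|.$$
For unit $d$, (5) gives

$$b(d)\le t_1(d)=\max_{\|u\|=1}\|Q[u,d]\|_F\le1,\qquad \sum_rt_r(d)^2=\mathbb E\|Q[d,g]\|_F^2\lesssim1. \tag{11}$$

We bound $b(d)$, then the $t_r(d)$, and then $\|A_d\|$. In total we use $O(n\log^2n)$ further events, each failing with probability at most $n^{-3}$.

*Step 1: the bound on $b(d)$.* For a power of two $\rho\in[1/N,1]$, let $\mathcal V_\rho$ be the set of vectors $Q[u,v,d]$ with unit $u,v,d$ and $b(d)\le\rho$. We claim that

$$w(\mathcal V_\rho)\lesssim\sqrt k\,\rho+1/\sqrt k, \tag{12}$$

with a hidden factor that does not depend on $k$.

Take a net of the unit ball with at most $e^k$ points, as in (G2). Write $u=u_0+u_1$, where $u_0$ is in the net and the remainder satisfies $\|u_1\|\le2$ and $\nu(u_1)\lesssim k^{-1/2}$. Split $v$ and $d$ in the same way. Then
$$\begin{aligned}Q[u,v,d]={}&Q[u_0,v_0,d]+Q[u_0,v_1,d_0]+Q[u_1,v_0,d_0]\\&+Q[u_0,v_1,d_1]+Q[u_1,v_0,d_1]+Q[u_1,v_1,d].\end{aligned}$$

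Each term in the second line contains two remainders, so its norm is $\lesssim1/k$ by (5). If $x$ is a sum or difference of two remainders, then
$$\|A_xg\|^2\le\|A_x\|\,g^TA_xg=\nu(x)^2\,x^TA_gx\lesssim\nu(g)^2/k.$$
By polarization, the second line contributes $\lesssim k^{-1/2}$ to $w(\mathcal V_\rho)$.

Each term in the first line has the form $Bx$, where $B=Q[y,y']$ for two net points $y,y'$ and $\|x\|\le2$. Moreover $\|Bx\|\lesssim\rho+1/k$, because $b(d)\le\rho$ and replacing $d_0$ by $d$ adds a term of the second line. Let $\Pi$ project on the $k$ eigenvectors of $B$ whose eigenvalues are largest in absolute value. Since $\|B\|_*\le1$, we have $\|B(I-\Pi)\|\le1/k$ and $\|B(I-\Pi)\|_F\le k^{-1/2}$. Now
$$|g^TBx|\le\|\Pi g\|\,\|Bx\|+2\|B(I-\Pi)g\|.$$
There are at most $e^{2k}$ matrices $B$. By Gaussian concentration, the expected maxima of $\|\Pi g\|$ and $\|B(I-\Pi)g\|$ over them are at most $C\sqrt k$ and $C/\sqrt k$. This proves (12).

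Apply (G3) to each $\mathcal V_\rho$, and note that $|g_j^TQ[u,v,d]|\le\|Q[g_j,d]\|$. For $C_*$ large, the first term of (12) contributes at most $\rho/4$. If $b(d)\ge1/N$, choose $\rho$ with $\rho/2<b(d)\le\rho$. We obtain

$$b(d)\lesssim\zeta(d)+1/N\qquad\text{for all unit }d. \tag{13}$$

*Step 2: the bound on $t_r(d)$.* Put $\beta_1(d)=b(d)$, and $\beta_r(d)=t_1(d)$ for $r\ge2$. Fix $r$, let $\Pi_d$ project on the $r$ leading eigenvectors of $\Sigma_d$, and consider the linear map $B_d:g\mapsto\Pi_dQ[d,g]$. With the Frobenius norm on its values,
$$\|B_d\|_F^2\ge r\,t_r(d)^2,\qquad\|B_d\|\le\beta_r(d),\qquad\|B_dg\|^2\le r\|Q[d,g]\|^2.$$

Fix powers of two $t,\beta\in[n^{-2},1]$, and let $\mathcal D$ be the set of unit $d$ with $t_r(d)\ge t$ and $\beta_r(d)\le\beta$. By (G4), a fixed $d\in\mathcal D$ satisfies $\zeta(d)\ge t/\sqrt2$, except with probability $\exp(-Nrt^2/(16\beta^2))$.

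By (G2), $\mathcal D$ contains a fixed net of at most $\exp(Ct^{-2}\log^2n)$ points whose $\zeta$-radius is at most $t/5$ whenever (10) holds. Suppose $Nrt^4\ge C'\beta^2\log^2n$ with $C'$ large. Then a union bound over the net gives $\zeta\ge t/2$ on all of $\mathcal D$. Taking all $r,t,\beta$ together,

$$t_r(d)\lesssim\zeta(d)+\beta_r(d)^{1/2}(Nr)^{-1/4}+1/n. \tag{14}$$

Write $\xi=\zeta(d)+N^{-5/4}$, and note that $\xi\ge1/n$. By (13), $b(d)\lesssim N^{1/4}\xi$. So (14) with $r=1$ gives $t_1(d)\lesssim\xi+N^{-1/8}\xi^{1/2}\lesssim\sqrt N\xi$.

For each $r$, (14) now shows that either $t_r(d)\lesssim\xi$ or $t_r(d)^4\lesssim t_1(d)^2/(Nr)\lesssim\xi^2/r$. Summing $t_r(d)^4$ over $r$ and using (11), we get

$$t_1(d)\lesssim\sqrt N\,\xi,\qquad\|\Sigma_d\|_F\lesssim\xi. \tag{15}$$

*Step 3: the bound on $\|A_d\|$.* For a power of two $a\in[N^{-2},1]$, let $\mathcal W_a$ be the set of vectors $A_d^2v$ with unit $d,v$ such that

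$$\|A_d\|\le a,\qquad t_1(d)\le\sqrt k\,a,\qquad\|\Sigma_d\|_F\le k^{3/2}a^2. \tag{16}$$

We claim that

$$w(\mathcal W_a)\le Ca^2\sqrt{k\log n}. \tag{17}$$

To prove this, we write $g^TA_d^2v$ as a quadratic form on a tensor power. For a symmetric matrix $B$, let $\overline B$ be the average of the $k$ matrices $I\otimes\cdots\otimes B\otimes\cdots\otimes I$ with $k$ factors. For a unit vector $x$, we have $\langle x^{\otimes k},\overline Bx^{\otimes k}\rangle=x^TBx$ and

$$\langle\overline Bx^{\otimes k},\overline{B'}x^{\otimes k}\rangle=\big(1-\tfrac1k\big)(x^TBx)(x^TB'x)+\tfrac1k\langle Bx,B'x\rangle. \tag{18}$$

Add a coordinate vector $e_0$, and put $F_l=e_0e_l^T+e_le_0^T$ and $\hat v=(e_0+v)/\sqrt2$. Then $\hat v^TF_l\hat v=v_l$. Define
$$X=\sum_{i,l=1}^n\overline{Q[g,e_i]}\otimes\overline{Q[e_i,e_l]}\otimes\overline{F_l},\qquad\omega=d^{\otimes k}\otimes d^{\otimes k}\otimes\hat v^{\otimes k}.$$
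The matrix $X$ is symmetric, linear in $g$, and independent of $d$ and $v$. The vector $\omega$ has unit length, and $\omega^TX\omega=g^TA_d^2v$.

We compute $\mathbb E\|X\omega\|^2$ from (18). The vectors $\overline{Q[g,e_i]}\,d^{\otimes k}$, indexed by $i$, have expected Gram matrix at most
$$U=A_d^2+\Sigma_d/k.$$
The vectors $\overline{F_l}\,\hat v^{\otimes k}$ have Gram matrix at most $vv^T+I/k$. Hence the vectors $\sum_l\overline{Q[e_i,e_l]}\,d^{\otimes k}\otimes\overline{F_l}\,\hat v^{\otimes k}$, indexed by $i$, have Gram matrix at most $V+\Sigma_d/k^2$, where
$$V=A_dvv^TA_d+\big(Q[d,v]^2+A_d^2\big)/k.$$
By (11) and (16), $\|U\|\le2a^2$ and $\operatorname{tr}V\le3a^2$. Therefore
$$\mathbb E\|X\omega\|^2\le\operatorname{tr}(UV)+\frac{\operatorname{tr}(U\Sigma_d)}{k^2}\le6a^4+\frac{t_1(d)^4}{k^2}+\frac{\|\Sigma_d\|_F^2}{k^3}\le8a^4.$$

Let $\Gamma=a^2I+a^{-2}\mathbb EX^2$ and $Y=\Gamma^{-1/2}X\Gamma^{-1/2}$. Then $\omega^T\Gamma\omega\le9a^2$, so $|\omega^TX\omega|\le9a^2\|Y\|$ whenever (16) holds. Since $\Gamma^{-1}\preceq a^{-2}I$,
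$$\mathbb EY^2\preceq\Gamma^{-1/2}\big(a^{-2}\mathbb EX^2\big)\Gamma^{-1/2}\preceq I.$$
The matrix $Y$ has order at most $(n+1)^{3k}$, so (G1) gives $\mathbb E\|Y\|\le C\sqrt{k\log n}$. This proves (17).

Apply (G3) to each $\mathcal W_a$. Let $d$ be a unit vector with $\|A_d\|\ge N^{-2}$, choose $a$ with $a/2<\|A_d\|\le a$, and let $v$ be a leading unit eigenvector of $A_d$. If (16) fails, then (15) and $\xi\ge N^{-3/2}$ give $a\lesssim\xi$. If (16) holds, we use $|g_j^TA_d^2v|=\|A_d\|\,|d^TQ[g_j,d]v|$ to obtain
$$a^2/4\le a\,\zeta(d)+Ca^2\sqrt{k/N}\,\log n.$$
For $C_*$ large the last term is at most $a^2/8$, so $a\le8\zeta(d)$. Thus (9) holds in both cases. ∎

## 4. The Method

In this section $Q$ is normalized and satisfies (8). We take $N=\lceil n^{4/25}\rceil$ and assume the conclusion of Theorem 3.1. The stored tensors define

$$Z(h)=\frac1N\sum_{j=1}^N\operatorname{tr}\big(Q[g_j,h]^4\big),\qquad E(h)=\frac{\|h\|^2}{\sqrt n}+Z(h).$$

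The function $Z$ is a convex quartic form, and $\zeta(h)^4\le Z(h)$. Algorithm 1 searches a given convex set for a point where $Q$ is small. Minimizing $E$ needs no evaluations, so each pass of the loop uses $O(1)$ second order evaluations.

> **Algorithm 1.** Finding a point with small $Q$ in a closed convex set $\mathcal A$.
>
> Set $s=0$.
> **while** fewer than $N$ points have been accepted **do**
> &emsp;Let $h$ minimize $E$ over $\mathcal A$.
> &emsp;**if** $Q(h)\le N^3$ **then** accept $h$, and set $s=s+h$, $y=s$
> &emsp;**else** reject $h$, and set $y=h$
> &emsp;Set $\mathcal A=\{x\in\mathcal A:\ y^TA_yx\le\|y\|_Q^3,\ \ x^TA_yx\le3\|y\|_Q^2\}$.
> **end while**
> Return $s/N$.

**Lemma 4.1.** *Suppose the initial set contains a point $x^\circ$ with $Q(x^\circ)\le1$. Then Algorithm 1 stops after $\lesssim N$ passes and returns a point $x$ of the initial set with $Q(x)\le C$.*

**Proof.** By (4), the point $x^\circ$ is never removed. The output is an average of points of the initial set, so it belongs to that set.

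An accepted $h$ satisfies the two constraints generated by the current $s$. Applying (3) to $Q$ gives
$$Q(s+h)\le Q(s)+4Q(s)^{3/4}+36Q(s)^{1/2}+2N^3.$$
So each acceptance multiplies $1+Q(s)/N^4$ by at most $1+42/N$. At the end, $Q(s/N)\le e^{42}$.

It remains to count the rejections. The successive minima of $E$ are nondecreasing. They are at most $E(x^\circ)$, and $E(x^\circ)\lesssim1$ by (6) and (8).

Let $h$ be rejected, let $h'$ be the next minimizer, and put $d=h'-h$ and $\delta=E(h')-E(h)$. The first new constraint and (4) give
$$\|h\|_Q^3\|d\|_Q\ge h^TA_h(h-h')\ge\|h\|_Q^4-\|h\|_Q^3.$$
Hence $Q(d)\ge N^3/16$. Optimality of $h$ gives $\nabla E(h)^Td\ge0$, so (3) applied to $Z$ gives
$$\delta\ge\|d\|^2/\sqrt n+Z(d)/6.$$
Now use $Q(d)\le\|A_d\|\|d\|^2$, Theorem 3.1 and $n\le N^{25/4}$:
$$\begin{aligned}N^3&\lesssim\zeta(d)\|d\|^3+N^{-5/4}\|d\|^4\\&\lesssim\delta^{7/4}n^{3/4}+\delta^2nN^{-5/4}\le N^3\big((\delta N)^{7/4}+(\delta N)^2\big).\end{aligned}$$
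Thus $1/N\lesssim\delta$ at every rejection, and there are $\lesssim N$ rejections. ∎

**Theorem 4.2.** *There is a randomized method with the following property. For all large $n$, all $f\in\mathcal Q_n$ and all $0<\varepsilon<1$, it returns an $\varepsilon$-minimizer with probability at least $1-2/n$. It uses $\lceil n^{4/25}\rceil+1$ tensor evaluations and at most $Cn^{4/25}\log^C(n/\varepsilon)$ second order evaluations.*

**Proof.** Since $|f|\le1$ on the unit ball, Chebyshev's bound on the leading coefficient gives $Q(x)\le8\|x\|^4$. Replace $f$ by $f+\frac\varepsilon2\|x\|^4$. It suffices to find an $\frac\varepsilon2$-minimizer of the new function. Change coordinates by Lemma 2.3 and store the tensors. With probability at least $1-2/n$, the assumptions of this section hold.

We maintain a point $z$ and a number $\Delta\ge f(z)-\min f$, starting from $z=0$ and $\Delta=2$. In each stage, put
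$$\mathcal A=\big\{h:\ \nabla f(z)^Th\le-\Delta/2,\ \ \tfrac12h^T\nabla^2f(z)h\le18\Delta\big\}.$$
Suppose that $f(z)-\min f\ge\Delta/2$. By convexity and Lemma 2.1, the step $h^\circ$ from $z$ to the minimizer lies in $\mathcal A$ and satisfies $Q(h^\circ)\le18\Delta$. Algorithm 1, applied to $(18\Delta)^{-1/4}\mathcal A$, then gives $h\in\mathcal A$ with $Q(h)\le C\Delta$. By (3), a small constant step length $\eta$ yields
$$f(z+\eta h)\le f(z)-\eta\Delta/2+2(18\eta^2+C\eta^4)\Delta\le f(z)-\eta\Delta/4.$$

In each stage we therefore run Algorithm 1 for at most the number of passes in Lemma 4.1, stopping early if the set becomes empty. If it produces this decrease, we update $z$. Otherwise $f(z)-\min f<\Delta/2$, and we halve $\Delta$. There are at most $4/\eta$ updates for each value of $\Delta$. So $O(\log(2/\varepsilon))$ stages reach $\Delta\le\varepsilon/2$. ∎

## 5. A Diagonally Structured Example

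We now show that Hessians alone cannot match Theorem 4.2. Put

$$m=\Big\lfloor\frac{n^{1/6}}{\log^2n}\Big\rfloor,\qquad\ell=\lceil\log_2n\rceil,\qquad S=\ell m+1,\qquad k=\Big\lfloor\frac n{S+1}\Big\rfloor,$$

$$R^2=C_1m\log^2n,\qquad\kappa=\frac\lambda{R^2\sqrt k},\qquad K=\kappa k^{3/2}.$$

Here $C_1$ is a large constant and $\lambda$ is a small one. As $n\to\infty$,

$$K/S^4\to\infty,\qquad\sqrt k\,S^{-1/4}/R\to\infty. \tag{19}$$

Split the variables into blocks $x_0,\dots,x_S\in\mathbb R^k$. Any remaining variables are not used. Draw independent standard Gaussian vectors $a_0,\dots,a_S\in\mathbb R^k$. Also draw independent standard Gaussian elements $W_1,\dots,W_S$ of the space of symmetric tensors of order four on $\mathbb R^{2k}$, with the Frobenius inner product. Define
$$y_s=(x_{s-1},x_s),\qquad b_s=(a_{s-1},-a_s),\qquad G_s=W_s+\kappa b_s^{\otimes4},\qquad u_i=a_i^Tx_i/\sqrt k.$$
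Our example is the partially separable function

$$f(x)=\sum_{s=1}^S\Big(C_0\|y_s\|^4+k^{-1/2}G_s(y_s)\Big)-Su_0. \tag{20}$$

Its Hessian is block tridiagonal. The term $\kappa b_s^{\otimes4}$ contributes $K(u_{s-1}-u_s)^4$ to element $s$.

**Theorem 5.1.** *Let $n$ be large, and consider any randomized method that makes fewer than $\lfloor n^{1/6}/\log^2n\rfloor$ second order evaluations and no other evaluations. There is an $f\in\mathcal Q_n$ on which it returns an $n^{-6}$-minimizer with probability less than $1/3$. This holds even if the method is told that the Hessian is block tridiagonal with blocks of size $k=O(n^{5/6}\log n)$.*

**Proof.** It suffices to show that every deterministic method succeeds with probability $o(1)$ on a scaled version of the random function (20). We regard its output as query number $m$.

*Step 1: a good point is correlated with $a_S$.* For unit $y$, the variable $W_s(y)$ is standard Gaussian. By a net argument, with probability $1-o(1)$ all the multilinear forms $W_s$ have norm at most $C\sqrt k$. We may also assume $\sqrt k/2\le\|a_i\|\le2\sqrt k$ for all $i$. For a large constant $C_0$, each form $C_0\|y\|^4+k^{-1/2}W_s(y)$ is then convex and lies between $\|y\|^4$ and $2C_0\|y\|^4$.

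In particular $f$ is convex. If $f(x)\le0$ and the unused variables are zero, then $\|x\|^4/(S+1)\le2S\|x\|$. So $f$ has a minimizer of norm at most $n$. Also $|f|\le n^6$ on the ball of radius $n$. Hence $n^{-6}f(nx)$ belongs to $\mathcal Q_n$, and its $n^{-6}$-minimizers correspond to $1$-minimizers of $f$.

Taking $x_i=\eta\sqrt k\,a_i/\|a_i\|^2$ with a small constant $\eta$ shows that $\min f\le-2cS$. So a $1$-minimizer satisfies $f(x)\le-cS$. By Hölder's inequality,
$$Su_0\ge cS+\|x_S\|^4+K(u_0-u_S)^4/S^3.$$
This gives $u_0\ge c$ and $\|x_S\|\le(Su_0)^{1/4}$. By (19) it also gives $u_S\ge u_0/2$. Using (19) again,

$$a_S^Tx_S>R\,\|x_S\|. \tag{21}$$

We show that the output satisfies (21) with probability $o(1)$.

*Step 2: a stronger oracle.* We give $a_0$ to the method. For each block $i$, choose orthonormal vectors $v_{i,1},v_{i,2},\dots$ as the queries arrive, so that $V_{i,t}=\operatorname{span}(v_{i,1},\dots,v_{i,t})$ contains block $i$ of the first $t$ queries. Let $P_{i,t}$ be the orthogonal projector on $V_{i,t}$, and put $U_{s,t}=V_{s-1,t}\oplus V_{s,t}$.

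Let $\mathcal O_{s,t}$ be the span of the symmetrized products of four vectors, at least two of which lie in $U_{s,t}$. The projection of $G_s$ on $\mathcal O_{s,t}$ determines the value, gradient and Hessian of element $s$ at the first $t$ queries. So we may let the answer to query $t$ consist of the tensors $D_{s,t}G_s$, where $D_{s,t}$ projects on the orthogonal complement of $\mathcal O_{s,t-1}$ in $\mathcal O_{s,t}$. Given all the $a_i$ and the past, these tensors are independent Gaussians with means $\kappa D_{s,t}b_s^{\otimes4}$ and covariances $D_{s,t}$.

Given numbers $z_{i,\tau}$, put
$$\hat a_{i,t}=\sum_{\tau\le t}z_{i,\tau}v_{i,\tau}+(I-P_{i,t})a_i,\qquad\hat b_{s,t}=(\hat a_{s-1,t},-\hat a_{s,t}).$$
In the *rounded experiment*, $z_{i,\tau}$ is $v_{i,\tau}^Ta_i$ rounded towards zero to a multiple of $n^{-10}$, and the means of the answers are changed to $\kappa D_{s,t}\hat b_{s,t}^{\otimes4}$. The expected sum of the squared changes in the means is $o(1)$. By the chain rule for relative entropy and Pinsker's inequality, the joint law of the $a_i$ and the answers changes by $o(1)$ in total variation. We work in the rounded experiment from now on.

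For $1\le t\le m$ and $\ell t<j\le S$, let $B_{j,t}$ be the event
$$\|P_{j,t}a_j\|>R,\qquad\text{while}\quad\|P_{i,t-1}a_i\|\le R\ \text{ for all }i>\ell(t-1).$$
If none of these events occurs, induction on $t$ gives $\|P_{S,m}a_S\|\le R$, which excludes (21). It remains to prove $\Pr(B_{j,t})\le n^{-2}$.

*Step 3: fixing the rounded coordinates.* Fix $j$ and $t$. The *window* consists of the blocks $i$ with $|i-j|\le\ell$ and the elements between them. The blocks with $|i-j|<\ell$ are *interior*. All blocks of the window have $i>\ell(t-1)$.

On $B_{j,t}$, the array $z=(z_{i,\tau})$, with $i$ in the window and $\tau<t$, satisfies $\sum_\tau z_{i,\tau}^2\le R^2$ for each $i$. There are at most $\exp(Cm\log^2n)$ such rounded arrays, where $C$ does not depend on $C_1$.

For each such array, let $\Pr_z$ be the law of the experiment in which the elements of the window use these fixed numbers in the first $t-1$ answers. It agrees with the rounded experiment on the event that $z$ is the true rounded array. Hence

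$$\Pr(B_{j,t})\le\sum_z\Pr\nolimits_z\big(\|P_{j,t}a_j\|>R\big). \tag{22}$$

We bound each term by $2e^{-cR^2}$, with $c$ independent of $C_1$. For $C_1$ large this completes the proof.

*Step 4: the conditional law.* Work under $\Pr_z$. Condition on the first $t-1$ answers and on all $a_i$ that are not interior, and write $\langle\cdot\rangle$ for the conditional expectation. This conditioning determines $P_{j,t}$.

For an element $s$ of the window, write $\hat b_{s,\tau}=\alpha_\tau+\Pi_\tau b_s$. Here $\alpha_\tau\in U_{s,\tau}$ is known, $\|\alpha_\tau\|^2\le2R^2$, and $\Pi_\tau$ projects on $U_{s,\tau}^\perp$. In an orthonormal basis adapted to these spaces, $D_{s,\tau}$ keeps the monomials with at least two factors in $U_{s,\tau}$ and at most one in $U_{s,\tau-1}$. Consequently
$$D_{s,\tau}\hat b_{s,\tau}^{\otimes4}=\sum_{q=0}^2L_{\tau,q}(b_s),$$
where $L_{\tau,q}$ is homogeneous of degree $q$ and the three terms lie in orthogonal subspaces. The inner product of $L_{\tau,q}(b)$ and $L_{\tau,q}(b')$ is $c_{\tau,q}(b^T\Pi_\tau b')^q$.

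The number $c_{\tau,q}$ is $\binom4q$ times the squared norm of the part of $\alpha_\tau^{\otimes(4-q)}$ with at most one factor in $U_{s,\tau-1}$. It depends only on $z$. A monomial in the coordinates of the $\alpha_\tau$ can be counted only at the time of its latest factor. Therefore

$$\sum_\tau c_{\tau,q}\le CR^{8-2q}. \tag{23}$$

The conditional density of the interior vectors is thus proportional to $\exp\big(-\frac12\sum_i\|a_i\|^2+\sum_sH_s(b_s)\big)$, where $s$ runs over the window and
$$H_s(b)=h_s^Tb+b^TJ_sb-\frac{\kappa^2}2\sum_{\tau<t}\big(c_{\tau,1}\|\Pi_\tau b\|^2+c_{\tau,2}\|\Pi_\tau b\|^4\big).$$
The terms $h_s^Tb$ and $b^TJ_sb$ equal $\kappa$ times the sum over $\tau$ of the inner product of answer $\tau$ with $L_{\tau,q}(b)$, for $q=1$ and $q=2$ respectively.

Evaluate these two sums at a fixed unit vector $b$. The noise in the answers contributes a martingale with conditionally Gaussian increments. By (23), its total variance is at most $C\kappa^2R^{8-2q}$. The means of the answers contribute at most $C\kappa^2R^{8-2q}\|b_s\|^q$. We take a union bound over a net of the unit sphere of $\mathbb R^{2k}$ and recall that $\kappa R^2\sqrt k=\lambda$ and $R\le\sqrt k$. Except with probability $C\ell e^{-k}$, all elements of the window then satisfy

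$$\|h_s\|\le C\lambda R,\qquad\|J_s\|\le C\lambda,\qquad\langle\|b_s\|^2\rangle\le Ck. \tag{24}$$

The last bound follows from $\mathbb E\exp(\langle\|b_s\|^2\rangle/4)\le\mathbb E\exp(\|b_s\|^2/4)=2^k$.

*Step 5: the conditional mean is small.* Assume (24). The last sum in $H_s$ is convex. For $\lambda$ small, the negative logarithm of the conditional density therefore has Hessian at least $I/2$. Such a law satisfies $\operatorname{Var}F\le2\langle\|\nabla F\|^2\rangle$, and a 1-Lipschitz function exceeds its mean by $r$ with probability at most $e^{-r^2/4}$ [21].

By the variance bound, the covariance of $\|\Pi_\tau b_s\|^2$ with any unit linear function of $b_s$ is at most $C\sqrt k$. Hence
$$\big\|\langle\|\Pi_\tau b_s\|^2\,\Pi_\tau b_s\rangle\big\|\le Ck\,\|\langle b_s\rangle\|+C\sqrt k.$$

Put $\mu_i=\langle a_i\rangle$, with $\mu_{S+1}=0$. For an interior block $i$, integration by parts gives $\mu_i=\langle\nabla_{a_i}\sum_sH_s(b_s)\rangle$. By (23), (24) and the last display,
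$$\|\mu_i\|\le C\lambda\big(R+\|\mu_{i-1}\|+\|\mu_i\|+\|\mu_{i+1}\|\big).$$
For $\lambda$ small, this implies
$$\|\mu_i\|\le R/8+\tfrac12\max\big(\|\mu_{i-1}\|,\|\mu_{i+1}\|\big).$$
By (24), $\|\mu_i\|\le C\sqrt k$ throughout the window. Iterating $\ell$ times from $i=j$ gives
$$\|\mu_j\|\le R/4+C2^{-\ell}\sqrt k\le R/2.$$

Finally, $\|P_{j,t}(a_j-\mu_j)\|$ is 1-Lipschitz, and its conditional mean is at most $\sqrt{2m}\le R/4$. So $\|P_{j,t}a_j\|>R$ has conditional probability at most $e^{-R^2/64}$. Since $k/R^2\to\infty$, each term of (22) is at most $2e^{-R^2/64}$, as required. ∎

**Corollary 5.2.** *Suppose that each iteration of a method uses a bounded number of second order evaluations and products $(sT)$, and no other information about $f$. If it finds an $n^{-6}$-minimizer of every $f\in\mathcal Q_n$ with probability at least $2/3$, then it needs $\Omega(n^{1/6}/\log^2n)$ iterations in the worst case.*

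**Proof.** By (2), each product can be replaced by two second order evaluations. Apply Theorem 5.1. ∎

The corollary covers Newton's method and the Chebyshev, Halley and Super Halley methods. It does not matter whether their linear systems are solved exactly or inexactly as in [1]. At the same accuracy, the method of Section 4 uses $n^{4/25}\log^{O(1)}n$ evaluations, which is fewer by a factor $n^{1/150-o(1)}$.
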